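# Adaptive Robust Quadratic Programs with Projected Estimates: A Sharp Worst-Case Order 3/2 under Lipschitz Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies quadratic program (QP) control with control Lyapunov and barrier functions when the state measurements are sampled and noisy. The system is control-affine and Lipschitz, its input set is compact and convex, and the input may vary between samples. The uncertainty is Lipschitz in time and state with known constants. The adaptive robust QP of Zhao et al. uses an estimation margin of first order in the sampling time $T$. We remove this margin by solving the QP on a predictor and projecting the uncertainty estimate onto the values that make the QP feasible. Let $\tau\asymp T+\sqrt{N/\eta}$ be small, where $N$ bounds the noise and $\eta$ the rate of the uncertainty. Suppose the true system meets finitely many Lyapunov and barrier conditions jointly, with a slack $\sigma$ between fixed multiples of $\tau^{3/2}$ and $\tau$. Then, from time $\tau$ on and within the domain of the assumptions, the plant stays within $25\eta^2\tau^3/\sigma$ of a predictor that meets these conditions exactly. For one barrier with a Lipschitz unit normal, slack and distance of order $\tau^2$ suffice. Examples with $\tau$-dependent input limits show that no deterministic controller can improve the general distance bound, or the exponent $3/2$, in the worst case.

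## I. INTRODUCTION

Control Lyapunov functions (CLFs) and control barrier functions (CBFs) express stability and safety as inequalities that are affine in the input. Both can therefore be enforced, together with input limits, by a quadratic program (QP) [2]. For an uncertain system, however, these inequalities contain a term that the controller does not know.

Zhao et al. [1] estimated this term with a piecewise-constant adaptive law and tightened the inequalities by an error bound $\gamma(T)$, of first order in the sampling time $T$. Their main theorem states that the tightened conditions are sufficient for the true ones and become necessary as $T\to0$. Later observer-based designs [3]–[7] also robustify the barrier inequality against a bound on the estimation error. A better estimator cannot change the order of this margin. With noise bound $N$ and uncertainty rate $\eta$, the optimal error has order $\eta T+\sqrt{\eta N}$ [8].

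Other work reduces the loss in the state. Agrawal and Panagou [9] impose the barrier inequality on an observer and shrink the safe set by the state estimation error; see also [10]. Their condition must hold for every value of the observer's correction term. For known dynamics with a zero-order hold, Breeden et al. [11] shrink the safe set by $O(T^2)$, with a margin of order $T$ in the inequality. An $O(T^2)$ state error is also known in sampled-data sliding mode control with enough control authority [12].

We show that a first-order margin is unnecessary. Write $\tau\asymp T+\sqrt{N/\eta}$, and let $L$ be the sum of the Lipschitz constants in the state of the model and the uncertainty. We assume known Lipschitz bounds and $L\tau\le1/8$. The guarantees start at time $\tau$ and last while the states remain where the bounds hold.

- If the true system satisfies finitely many CLF and CBF conditions jointly, with a slack $\sigma$ between $8\eta\sqrt L\tau^{3/2}$ and $3\eta\tau$, the plant stays within $25\eta^2\tau^3/\sigma$ of a trajectory that satisfies them exactly (Theorem 1). Both quantities can thus be $O(T^{3/2}+N^{3/4})$, in place of $O(T+N^{1/2})$.
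- For one barrier with a Lipschitz unit normal and small enough $\tau$, both can be $O(T^2+N)$.
- The general bound extends to any closed set that is controlled invariant with the same slack (Theorem 2).
- The general distance bound is optimal in the worst case up to a constant, even with one smooth barrier and two box-constrained inputs. For closed sets and convex input sets, so is the least admissible slack (Theorem 3). The input limits in these examples depend on $\tau$.

As in the theorem of [1], the input may vary between samples. The differential inequalities hold pointwise for a predictor. The plant inherits them in integral form, and it is exactly safe after a small tightening.

The use of an auxiliary model that the plant follows is the "control with a guide" of Krasovskii and Subbotin [13], whose classical error for bounded disturbances has order $T^{1/2}$. Reconstructing the disturbance through such a model appears in [14], [15], and projection is standard in adaptive laws [16]. To our knowledge, the projection onto the feasibility set of the QP, the resulting trade-off and the matching lower bounds are new.

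*Notations:* $\|\cdot\|$ is the Euclidean norm, $a\cdot b$ is the inner product, and $h_x$ is the row gradient of $h$. Differential relations hold for almost every $t$.

## II. PRELIMINARIES

The plant is
$$\dot x=F(x,u)+d(t,x),\qquad F(x,u)\triangleq f(x)+g(x)u,\qquad x(0)=x_0. \tag{1}$$
Here $f$ and $g$ are known and continuous, $d$ is unknown, and $u$ lies in a nonempty compact convex set $U\subset\mathbb R^m$. The domain of interest is a closed set $X\subset\mathbb R^n$.

**Assumption 1.** Constants $l_f,l_d,l_t,\phi$ are known such that, for all $u\in U$ and $t,t'\ge0$,
$$\begin{aligned}
\|F(x,u)-F(x',u)\|&\le l_f\|x-x'\|, && x,x'\in\mathbb R^n,\\
\|d(t,x)-d(t',x')\|&\le l_d\|x-x'\|+l_t|t-t'|, && x,x'\in X,\\
\|F(x,u)+d(t,x)\|&\le\phi, && x\in X.
\end{aligned}$$

Set $L\triangleq l_f+l_d$ and $\eta\triangleq l_t+l_d\phi$, and take $\eta>0$. If $l_d=0$, we allow $\phi=\infty$ and set $\eta=l_t$. The signal $d(t,x(t))$ is $\eta$-Lipschitz while $x(t)\in X$.

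*Remark 1.* This covers the setting of [1], where $X$ is compact, $U$ is a box, and $f,g$ are locally Lipschitz. Composing $f$ and $g$ with the projection onto the convex hull of $X$ gives a global $l_f$ without changing them on $X$.

The controller receives only samples $y(iT)$ with $\|y(iT)-x(iT)\|\le N$. Let $\tau$ be the smallest positive multiple of $T$ with $\eta\tau^2\ge8N$. Then
$$\eta(\tau-T)^2\le 8N\le\eta\tau^2, \tag{2}$$
and $\tau=T$ when there is no noise. Write $t_k=k\tau$.

**Assumption 2.** $L\tau\le1/8$.

### A. Control Lyapunov and Barrier Constraints

Consider finitely many constraints on the velocity,
$$D(x)\triangleq\{\zeta\in\mathbb R^n:\ a_i(x)\zeta\ge b_i(x)\text{ for all }i\}, \tag{3}$$
with $a_i,b_i$ continuous. A CBF $h$ with extended class $\mathcal K$ function $\beta$ contributes $(a_i,b_i)=(h_x,-\beta(h))$. A CLF $V$ with class $\mathcal K$ function $\alpha$ contributes $(-V_x,\alpha(V))$. The uncertainty values for which the constraints can be met form the closed convex set
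$$K(x)\triangleq\{w:\ F(x,u)+w\in D(x)\text{ for some }u\in U\}. \tag{4}$$

**Definition 1.** The constraints have *slack* $\sigma\ge0$ if $d(t,x)+s\in K(x)$ for all $t\ge0$, $x\in X$ and $\|s\|\le\sigma$.

For one CBF, this means
$$\max_{u\in U}h_x\big(F(x,u)+d(t,x)\big)-\sigma\|h_x\|\ge-\beta(h). \tag{5}$$
Slack zero is the CBF condition for the true system, and likewise for a CLF. We assume throughout that $\operatorname{dist}(0,D(x))$ is finite and locally bounded on $X$. This involves only known data, and it follows from slack zero.

### B. The Adaptive Robust QP

The barrier condition in [1, Theorem 1] is
$$\max_{u\in U}h_x\big(F(x,u)+\hat d(t)\big)-\gamma(T)\|h_x\|\ge-\beta(h), \tag{6}$$
where $\gamma(T)=2\sqrt n\,\eta T+\sqrt n(1-e^{-aT})\theta$, the constant $\theta$ bounds $\|d\|$, and $a>0$ is a gain. The CLF condition is analogous.

*Remark 2.* Condition (6) always demands first-order slack. For $t\ge T$, the estimate in [1] is $e^{-aT}$ times a mean of $d$ over the previous sampling interval, taken with an increasing weight. Its error is therefore at most $\frac32\eta T+(1-e^{-aT})\theta\le\gamma(T)-\eta T/2$. So wherever (6) holds, (5) holds with $\sigma=\eta T/2$.

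## III. ADAPTIVE ROBUST QP CONTROL WITH A PROJECTED ESTIMATE

We first estimate the state to second order and the uncertainty to first order. We then combine the two estimates in a QP that has no estimation margin. Any admissible input may be used on $[0,\tau)$. We assume that $x([0,\tau])$ and $y(\tau)$ lie in the interior of $X$.

### A. Adaptive Estimation of the Uncertainty

For $k\ge1$ and $c\in\mathbb R^n$, let $\chi_c$ solve
$$\dot\chi=F(\chi,u(t))+c,\qquad\chi(t_{k-1})=y(t_{k-1}). \tag{7}$$
Choose $\hat d_k$ so that $\chi_{\hat d_k}(t_k)=y(t_k)$. On $[t_k,t_{k+1})$, set $\hat d(t)=\hat d_k$ and $\hat x(t)=\chi_{\hat d_k}(t)$. This is a nonlinear version of the finite-difference estimate, and its accuracy has the order found in [8].

**Lemma 1.** *Under Assumptions 1 and 2, $\hat d_k$ exists and is unique. If $t\ge\tau$ and $x([0,t])\subset X$, then*
$$\|\hat x(t)-x(t)\|\le2\eta\tau^2,\qquad\|\hat d(t)-d(t,x(t))\|\le2\eta\tau. \tag{8}$$

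*Proof.* See the Appendix.

### B. Projected QP Formulation

Introduce a predictor $z$, driven by the same input as the plant:
$$\dot z=F(z,u)+w,\qquad z(\tau)=y(\tau). \tag{9}$$
The signal $w$ is the projection of
$$v\triangleq\hat d+(\hat x-z)/\tau \tag{10}$$
onto $K(z)$. The controller solves two programs in turn:
$$\begin{aligned}
w&=\operatorname*{argmin}_{w'\in K(z)}\|w'-v\|^2,\\
u&\in\operatorname*{argmin}_{u'\in U}\ J(z,w,u')\quad\text{s.t.}\quad F(z,u')+w\in D(z).
\end{aligned}\tag{P-QP}$$
The cost $J$ is any continuous function. For a polytope $U$ and a convex quadratic $J$, both programs are QPs. A CLF constraint that is softened, as in [1], [2], is included in $J$ rather than in $D$. The second program is then the ideal QP of [1], evaluated at $(z,w)$ in place of $(x,d)$.

The minimizers may be discontinuous, so we use Krasovskii solutions. On $[t_k,t_{k+1})$, fix a selection of minimizers as a function of $(\hat x,z)$. Let $G(\hat x,z)$ be the convex hull of all its limits along sequences converging to $(\hat x,z)$, and require $(u,w)\in G(\hat x,z)$.

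The selection is locally bounded, so $G$ is upper semicontinuous with nonempty compact convex values. The equations for $(\hat x,z)$ are affine in $(u,w)$. Solutions with measurable $(u,w)$ therefore exist [17], and they depend only on past samples. Let $[\tau,t^*)$ be the maximal interval on which a solution exists with $x$ and $z$ in the interior of $X$.

**Lemma 2.** *Every solution satisfies $u\in U$ and $\dot z\in D(z)$. If the constraints have slack $\sigma$, it also satisfies*
$$\|w-v\|\le\|d(t,z)+s-v\|\quad\text{for all }\|s\|\le\sigma. \tag{11}$$

*Proof.* The minimizers satisfy $u\in U$, $F(z,u)+w\in D(z)$ and (11), the last because $d(t,z)+s\in K(z)$. These relations are closed in $(\hat x,z,u,w)$ and convex in $(u,w)$. They therefore hold on $G$. ∎

Let $e\triangleq x-z$, and abbreviate $d(t,x(t))$ to $d$. By (8)–(10),
$$\dot e=R+d-w,\qquad v=d+e/\tau+\xi,\qquad\|R\|\le l_f\|e\|,\quad\|\xi\|\le4\eta\tau, \tag{12}$$
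where $R=F(x,u)-F(z,u)$ and $\xi=\hat d-d+(\hat x-x)/\tau$. We consider $\sigma>0$ and $\varepsilon$ with
$$8\eta\sqrt L\,\tau^{3/2}\le\sigma\le3\eta\tau,\qquad\varepsilon=\frac{25\eta^2\tau^3}{\sigma}. \tag{13}$$
This range is nonempty by Assumption 2, and $\varepsilon\ge2N$ by (2). The next lemma is the central estimate: the estimation error $\xi$ enters the growth of $\|e\|$ only through its square.

**Lemma 3.** *Let (13) hold, and let $\|e(\tau)\|\le\varepsilon$. Then $\|e(t)\|\le\varepsilon$ for as long as $x,z\in X$ and (11) and (12) hold.*

*Proof.* It suffices to show that $\frac{d}{dt}\|e\|\le0$ whenever $\varepsilon\le\|e\|\le\frac{32}{25}\varepsilon$. In this band, (13) gives $L\|e\|\le32L\eta^2\tau^3/\sigma\le\sigma/2$. Put
$$\bar e=e/\|e\|,\qquad r=\sigma/2+l_f\|e\|,\qquad d^*=d+r\bar e,\qquad\Delta=d^*-w.$$
Then $\|d^*-d(t,z)\|\le r+l_d\|e\|\le\sigma$, so (11) gives $\|v-w\|\le\|v-d^*\|$. Squaring, we obtain
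$$2(v-d^*)\cdot\Delta+\|\Delta\|^2\le0. \tag{14}$$
By (12), $v-d^*=\kappa\bar e+\xi$, where
$$\kappa=\frac{\|e\|}{\tau}-r\ge\frac{25\eta^2\tau^2}{\sigma}-\sigma\ge\frac{16\eta^2\tau^2}{\sigma}.$$
Hence (14) yields
$$\kappa\,\bar e\cdot\Delta\le-\xi\cdot\Delta-\tfrac12\|\Delta\|^2\le\tfrac12\|\xi\|^2\le8\eta^2\tau^2,$$
and so $\bar e\cdot\Delta\le\sigma/2$. Since $\dot e=R-r\bar e+\Delta$,
$$\tfrac{d}{dt}\|e\|\le l_f\|e\|-r+\sigma/2=0.\qquad∎$$

The main result follows.

**Theorem 1.** *Under Assumptions 1 and 2, every solution of the closed loop with* (P-QP) *has the following properties on $[\tau,t^*)$.*

*1) Whether or not there is slack, both programs are feasible, $z$ satisfies all the constraints (3) exactly, and*
$$\|x-z\|\le\|\hat x-z\|+2\eta\tau^2.$$

*2) If the constraints have slack $\sigma$ and (13) holds, then $\|x-z\|\le\varepsilon$. Moreover, for $\tau\le t'\le t''<t^*$,*
$$\int_{t'}^{t''}\|w-d\|^2dt\le114\,\eta^2\tau^2(t''-t')+\frac{2\varepsilon^2}{\tau}. \tag{15}$$

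*3) Suppose there is one constraint $(a,b)$, that $a\ne0$ on $X$, and that $\bar a=a^\top/\|a\|$ is $l_a$-Lipschitz on $X$. Let $\phi<\infty$ and $\Lambda\triangleq L+l_a(\phi+15\eta\tau)$, and suppose $\Lambda\tau\le1/8$. If the constraint has slack $\sigma$, where*
$$\sigma=9\Lambda\eta\tau^2,\qquad\varepsilon=9\eta\tau^2, \tag{16}$$
*then $\|x-z\|\le\varepsilon$ and $\|w-d\|\le13\eta\tau$.*

*Proof.* 1) The set $K(z)$ is nonempty because $D(z)$ is. The second program is feasible because $w\in K(z)$. The rest follows from Lemmas 1 and 2.

2) Since $\|e(\tau)\|\le N$, the first claim follows from Lemmas 2 and 3. For (15), note that $l_d\varepsilon\le\sigma$. Thus (14) also holds with $d^*=d$ and $\Delta=d-w$, which gives
$$\|\Delta\|^2\le-\tfrac2\tau e\cdot\Delta+\tfrac12\|\Delta\|^2+2\|\xi\|^2.$$
Substituting $e\cdot\Delta=\frac12\frac{d}{dt}\|e\|^2-e\cdot R$ gives
$$\|\Delta\|^2\le64\eta^2\tau^2+\frac{4l_f\varepsilon^2}{\tau}-\frac2\tau\frac{d}{dt}\|e\|^2.$$
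Because $l_f\varepsilon\le\sigma/2$, the middle term is at most $2\sigma\varepsilon/\tau=50\eta^2\tau^2$. Integration proves (15).

3) Here $K(z)=\{w:\bar a\cdot w\ge c(z)\}$, with $c(z)=b/\|a\|-\max_{u\in U}\bar a\cdot F(z,u)$ continuous. The projection is therefore continuous in $(\hat x,z)$, and along every solution
$$w=v+\max\{0,\,c-\bar a\cdot v\}\,\bar a.$$
Put $\Omega=l_a(\phi+15\eta\tau)$, and consider an interval starting at $\tau$ on which $\|e\|\le9\eta\tau^2$. On it, $\Lambda\|e\|\le\min\{\sigma,2\eta\tau\}$. The slack then gives
$$\bar a\cdot d-c\ge\sigma-l_d\|e\|\ge(l_f+\Omega)\|e\|. \tag{17}$$
In particular $d\in K(z)$, so $\|w-d\|\le\|v-d\|\le13\eta\tau$. It follows that $\|\dot z\|\le\phi+15\eta\tau$, and hence $\|\frac{d}{dt}\bar a(z)\|\le\Omega$.

Write $e=e_\parallel\bar a+e_\perp$, with $e_\perp$ orthogonal to $\bar a$. Since $w-v$ is parallel to $\bar a$, (12) gives, wherever $e_\perp\neq0$,
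$$\tfrac{d}{dt}\|e_\perp\|\le(l_f+\Omega)\|e\|+\|\xi\|-\|e_\perp\|/\tau\le6\eta\tau-\|e_\perp\|/\tau.$$
Thus $\|e_\perp\|\le6\eta\tau^2$. For the normal component,
$$\dot e_\parallel=e\cdot\tfrac{d}{dt}\bar a+\bar a\cdot R+\min\{-e_\parallel/\tau-\bar a\cdot\xi,\ \bar a\cdot d-c\}.$$
The sum of the first two terms has magnitude at most $(l_f+\Omega)\|e\|\le2\eta\tau$.

If $e_\parallel\ge6\eta\tau^2$, the minimum is at most $-2\eta\tau$, so $\dot e_\parallel\le0$. If $e_\parallel\le-6\eta\tau^2$, the first entry of the minimum is at least $2\eta\tau$ and the second obeys (17), so $\dot e_\parallel\ge0$. Hence $|e_\parallel|\le6\eta\tau^2$.

Therefore $\|e\|\le6\sqrt2\,\eta\tau^2<9\eta\tau^2$ on the interval. By continuity, the interval extends to all of $[\tau,t^*)$. ∎

*Remark 3.* Theorem 1 replaces (6) by the online test $\|\hat x-z\|\le\varepsilon+2\eta\tau^2$. By 1), the test is sufficient for the plant to lie within $\varepsilon+4\eta\tau^2$ of a trajectory that obeys the constraints. By 2) and (8), it is always passed when there is slack $8\eta\sqrt L\tau^{3/2}>0$. For $N=0$ and $LT<1/256$, this is less than the slack that (6) demands in Remark 2. The constants in 2) do not depend on the dimensions, the number of constraints or their smoothness.

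We now transfer the guarantees to the plant. Let $(\sigma,\varepsilon)$ be as in (13), or as in (16) under the hypotheses on $a$ and $\Lambda$ in Theorem 1. Let $h$ be $\ell$-Lipschitz on $X$ with $\|h_x\|\le\ell$, and let $\beta$ be $l_\beta$-Lipschitz on $\mathbb R$.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*1) Suppose that, for all $t\ge0$ and $x\in X$,*
$$\max_{u\in U}h_x\big(F(x,u)+d(t,x)\big)\ge-\beta(h)+\ell(\sigma+l_\beta\varepsilon). \tag{18}$$
*Run* (P-QP) *with the single constraint $h_x\zeta\ge-\beta(h-\ell\varepsilon)$. If $h(x_0)\ge\ell(\varepsilon+N+\phi\tau)$, then $h(x(t))\ge0$ on $[0,t^*)$. If $\{x\in X:h(x)\ge0\}$ is compact and lies in the interior of $X$, then $t^*=\infty$.*

*2) Suppose only that the constraints (3) have slack zero. Run* (P-QP) *with $b_i-\sigma\|a_i\|$ in place of $b_i$. Then $\|x-z\|\le\varepsilon$ on $[\tau,t^*)$. If $h$ is one of the barriers, then for $\tau\le t'\le t''<t^*$,*
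$$h(x(t''))-h(x(t'))+\int_{t'}^{t''}\beta(h(x))\,dt\ge-2\ell\varepsilon-\ell(\sigma+l_\beta\varepsilon)(t''-t'). \tag{19}$$
*The same holds for a CLF, with $-V$ and $-\alpha(V)$ in place of $h$ and $\beta(h)$, under the corresponding Lipschitz bounds.*

*Proof.* 1) By (18), the imposed constraint has slack $\sigma$, so $\|x-z\|\le\varepsilon$. The initial condition gives $h(x)\ge0$ on $[0,\tau]$ and $h(z(\tau))\ge\ell\varepsilon$. Since $\frac{d}{dt}h(z)\ge-\beta(h(z)-\ell\varepsilon)$, the inequality $h(z)\ge\ell\varepsilon$ persists. Hence $h(x)\ge0$. Under the last hypothesis, $x$ and $z$ remain in a compact subset of the interior of $X$, so the solution continues indefinitely.

2) An input that works for $d$ in the original constraints works for every $d+s$, $\|s\|\le\sigma$, in the relaxed ones. These therefore have slack $\sigma$. Integrate $\frac{d}{dt}h(z)\ge-\beta(h(z))-\ell\sigma$ and use $|h(x)-h(z)|\le\ell\varepsilon$. The CLF case is identical. ∎

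### C. Arbitrary Closed Safe Sets

Lemma 3 does not use convexity of $K$. It therefore applies to sets that have no smooth barrier. Let $\mathcal T_{\mathcal C}(z)$ be the Bouligand tangent cone of a nonempty closed set $\mathcal C$. We say that $\mathcal C$ has *slack* $\sigma$ if, for all $t\ge0$, $z\in\mathcal C$ and $\|s\|\le\sigma$, some $u\in U$ gives
$$F(z,u)+d(t,z)+s\in\mathcal T_{\mathcal C}(z).$$

We use the viability theorem [18, Ch. 3] in the following form. Let $\Phi$ be upper semicontinuous on a closed set $S$, with nonempty compact convex values and linear growth. If $\Phi(p)\cap\mathcal T_S(p)\ne\emptyset$ for every $p\in S$, then from every point of $S$ some solution of $\dot p\in\Phi(p)$ stays in $S$ for all time.

**Theorem 2.** *Let Assumptions 1 and 2 and (13) hold, and let the closed $\varepsilon$-neighborhood of $\mathcal C$ lie in the interior of $X$. There is a controller, using only the samples and the known data, with the following property. If $\mathcal C$ has slack $\sigma$ and $x(\tau)\in\mathcal C$, then $\operatorname{dist}(x(t),\mathcal C)\le\varepsilon$ for all $t\ge\tau$.*

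*Proof.* For $z\in\mathcal C$, let $K(z)=\mathcal T_{\mathcal C}(z)-F(z,U)$. This set is closed and contains $-F(z,U)$. On $[t_k,t_{k+1})$, let $\varrho(\hat x,z)$ be the upper semicontinuous envelope of $\operatorname{dist}(v,K(z))$ on $S=\mathbb R^n\times\mathcal C$. It is at most $\|v\|+\max_{u\in U}\|F(z,u)\|$. Define
$$\Phi(\hat x,z)=\big\{\big(F(\hat x,u)+\hat d_k,\ F(z,u)+w\big):\ u\in U,\ \|w-v\|\le\varrho(\hat x,z)\big\}.$$
This map satisfies the hypotheses of the viability theorem. Tangency is obtained by taking for $w$ a point of $K(z)$ nearest to $v$.

Start $z$ at a point of $\mathcal C$ nearest to $y(\tau)$. On each interval $[t_k,t_{k+1})$, choose a solution that stays in $S$, together with a measurable realization $(u,w)$, and apply $u$ to the plant.

The slack gives $\operatorname{dist}(v,K(z))\le\|d(t,z)+s-v\|$ for $\|s\|\le\sigma$. The right side is continuous in $(\hat x,z)$, so it also bounds $\varrho$. Thus (11) holds. Since $\|e(\tau)\|\le2N\le\varepsilon$, Lemma 3 gives $\|x-z\|\le\varepsilon$ while $x\in X$. This bound keeps $x$ in the interior of $X$ for all time. ∎

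## IV. LOWER BOUNDS

In this section, a controller is any deterministic rule that chooses a measurable input on $[iT,(i+1)T)$ from the samples up to time $iT$. It knows everything except the uncertainty and the noise, and it takes over at $t=\tau$. Before then, the uncertainty is constant and is cancelled by the input.

Fix $\eta,T>0$ and $N\ge0$. All the examples have $X=\mathbb R^n$, $l_d=0$ and $l_t=\eta$. They use a disturbance of constant magnitude that turns left or right unpredictably.

**Lemma 4.** *Let $|\mu|\tau\le1/8$, $\psi\in(0,1]$, $\rho=\eta\tau/(5\psi)$ and $\sigma'\ge0$. Consider*
$$\dot p=\mu p+\bar u+d(t),\qquad p\in\mathbb R^2,\qquad\|\bar u\|\le\rho+\sigma',$$
*where a controller generates $\bar u$ from samples of $p$. There are a unit vector $\nu(t)$, with $d=-\rho\nu$ being $\eta$-Lipschitz, and noise bounded by $N$, such that $q_k\triangleq-\nu(t_k)\cdot p(t_k)$ satisfies*
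$$q_{k+1}\ge e^{\mu\tau}(\cos\psi)\,q_k+0.06\,\omega_-\eta\tau^2\psi-\omega_+\sigma'\tau,\qquad k\ge1. \tag{20}$$
*Here $\omega_-=\min\{1,e^{\mu\tau}\}$ and $\omega_+=\max\{1,e^{\mu\tau}\}$. If $\mu=0$ and $\psi=1$, one can instead achieve $\|p(t_k)\|\ge\eta\tau^2/11$ for all $k\ge2$.*

*Proof.* See the Appendix.

**Theorem 3.** *Let $L>0$ and $L\tau\le1/8$. In each case below, every controller admits an $\eta$-Lipschitz uncertainty $d(t)$ and noise bounded by $N$ for which the stated conclusions hold.*

*1) For each $\sigma\in(0,3\eta\tau]$, there is a system with three states, a box $U\subset\mathbb R^2$, $l_f\le L$ and a smooth barrier $h$, with safe set $\mathcal C=\{h\ge0\}$. The barrier has slack $\sigma$ and $x(\tau)\in\mathcal C$, yet*
$$\limsup_{t\to\infty}\operatorname{dist}(x(t),\mathcal C)\ge\frac{\eta^2\tau^3}{1300\,\sigma}.$$

*2) For $\dot x=-Lx+u+d$ in $\mathbb R^2$, with $U$ a suitable disc, $V=\|x\|^2$ is a CLF of the true system with $\alpha(V)=2LV$, yet*
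$$\limsup_{t\to\infty}\|x(t)\|\ge\frac{\eta\tau^{3/2}}{30\sqrt L}.$$

*3) Let $0\le\sigma\le\eta\sqrt L\tau^{3/2}/20$. For $\dot x=Lx+u+d$ in $\mathbb R^2$, with $U$ a suitable disc, the set $\mathcal C=\{0\}$ has slack $\sigma$ and $x(\tau)=0$, yet $\|x(t_k)\|\to\infty$.*

*Proof.* In every case we take $p(\tau)=0$, so $q_1=0$.

1) Let $\psi=\min\{1,50\sigma/(\eta\tau)\}$, let $\rho$ be as in Lemma 4, and put $\kappa=L/(\rho+2\sigma)$. Consider the unicycle with state $x=(p,x_3)$:
$$\dot p=u_1b+d(t),\qquad\dot x_3=u_2,\qquad b=(\cos\kappa x_3,\ \sin\kappa x_3).$$
For a small $r>0$, the input limits are
$$|u_1|\le\rho+2\sigma,\qquad|u_2|\le\sigma+\frac{\rho+2\sigma}{\kappa r}.$$
Then $l_f\le L$. Using the standard look-ahead point $P=p+rb$, set
$$h=r^2-\|P\|^2,\qquad\beta(h)=\sigma r\tanh(h/r^2).$$
Under an added perturbation $s=(s_p,s_3)$ with $\|s\|\le\sigma$,
$$\dot P=u_1b+\kappa r(u_2+s_3)b^\perp+d+s_p.$$
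Since $\|d\|=\rho$, the inputs can make $\dot P$ equal to any vector of norm at most $\sigma$. Thus $\dot h=2\sigma\|P\|$ is attainable. This is at least $-\beta(h)$: the claim is clear for $h\ge0$, and for $h<0$ we have $\|P\|>r$ and $-\beta(h)\le\sigma r$. So $h$ has slack $\sigma$. Also, $p(\tau)=0$ gives $x(\tau)\in\mathcal C$.

The coordinate $x_3$ depends only on the input and can be reported exactly. Lemma 4 therefore applies with $\bar u=u_1b$, $\mu=0$ and $\sigma'=2\sigma$.

If $\sigma\le\eta\tau/50$, then (20) reads $q_{k+1}\ge(\cos\psi)q_k+\sigma\tau$. Hence
$$\liminf_k\|p(t_k)\|\ge\frac{\sigma\tau}{1-\cos\psi}\ge\frac{2\sigma\tau}{\psi^2}=\frac{\eta^2\tau^3}{1250\,\sigma}.$$
If $\sigma>\eta\tau/50$, the last claim of Lemma 4 gives $\eta\tau^2/11$, which exceeds this bound. Finally, $\operatorname{dist}(x,\mathcal C)\ge\|p\|-2r$, and we take $r$ small enough.

2) Use Lemma 4 with $\mu=-L$, $\sigma'=0$ and $\psi=\sqrt{L\tau}$, and let $U$ have radius $\rho$. The input $u=-d$ verifies the CLF condition. Since $1-e^{-L\tau}\cos\psi\le\frac32L\tau$, (20) gives
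$$\liminf_kq_k\ge\frac{0.06\,e^{-1/8}\eta\tau^2\sqrt{L\tau}}{\frac32L\tau}\ge\frac{\eta\tau^{3/2}}{30\sqrt L}.$$

3) Use Lemma 4 with $\mu=L$, $\sigma'=\sigma$ and $\psi=\sqrt{L\tau}$, and let $U$ have radius $\rho+\sigma$. The input $u=-d-s$ verifies the slack. We have $e^{L\tau}\cos\psi\ge(1+L\tau)(1-L\tau/2)\ge1$. The additive term in (20) is at least
$$\big(0.06-e^{1/8}/20\big)\,\eta\sqrt L\,\tau^{5/2}>0.$$
Hence $q_k\to\infty$. ∎

*Remark 4.* Each part matches an upper bound up to a constant.

- Part 1) matches $\varepsilon$ in (13) over the whole range of $\sigma$. It does not conflict with (16), because the gradient of this barrier vanishes at $P=0$ and its normal turns quickly.
- For the system in part 2), use the relaxed constraint of Corollary 1 with $\sigma=8\eta\sqrt L\tau^{3/2}$. Then $\frac{d}{dt}\|z\|\le-L\|z\|+\sigma$, so $\limsup\|x\|\le\sigma/L+\varepsilon\le12\eta\tau^{3/2}/\sqrt L$.
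- Part 3) and Theorem 2 place the worst-case slack needed to stay near a closed set between $1/20$ and $8$ times $\eta\sqrt L\tau^{3/2}$.

## V. ADAPTIVE CRUISE CONTROL EXAMPLE

We evaluate the bounds for the cruise control model of [1], [2], with a constant lead-car acceleration. The figures below are computed from the formulas and are not simulation results.

The state consists of two speeds and a distance. The nominal model is affine, with $l_f=\sqrt2$. With the parameters of [1], the drag per unit mass has Lipschitz constant below $0.02$, so $L\le1.44$. The headway barrier is linear, so $l_a=0$ and $\Lambda=L$. As in [1], take $\beta(h)=h$, a soft CLF constraint, $T=1$ ms and $N=0$. Time is measured in seconds.

With (16), condition (18) asks for a surplus of at most $22\ell\eta T^2$ in the barrier inequality. Condition (6) subtracts at least $2\sqrt3\,\ell\eta T$, which is more than 150 times larger for the same $\eta$.

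Suppose next that the barrier constraint remains active. Under (6) with an exact estimate, $h$ tends to $\ell\gamma(T)$. Under (P-QP), $h(z)$ tends to $\ell\varepsilon$, so the unused headway is asymptotically at most $18\ell\eta T^2$. This is more than 190 times smaller.

## VI. CONCLUSIONS

Projecting the uncertainty estimate onto the feasibility set of the QP removes the first-order estimation margin from CLF and CBF based control. Under known Lipschitz bounds and fast enough sampling, a slack $\sigma$ in the range (13) keeps the plant within $O(\eta^2\tau^3/\sigma)$ of a trajectory that obeys the constraints. No deterministic controller improves this order in the worst case.

Three questions remain open. We have not treated inputs held constant between samples. We do not claim that the second-order slack in (16) is optimal. We also do not know whether the exponent $3/2$ can be improved for a fixed system with a box of inputs.

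## APPENDIX

*Proof of Lemma 1:* By Grönwall's inequality, $\|\chi_c-\chi_{c'}\|\le\tau e^{l_f\tau}\|c-c'\|$ on $[t_{k-1},t_k]$. The map $c\mapsto c+(y(t_k)-\chi_c(t_k))/\tau$ therefore has Lipschitz constant at most $l_f\tau e^{l_f\tau}<1$. Its unique fixed point is $\hat d_k$.

Fix $t\in[t_k,t_{k+1})$. On $[t_{k-1},t]$, let $\tilde x=x-\chi_{\hat d_k}$ and $M=\max\|\tilde x\|$. Then
$$\dot{\tilde x}=Q+d-\hat d_k,\qquad\|Q\|\le l_fM,$$
and $\|\tilde x\|\le N$ at $t_{k-1}$ and $t_k$. Let bars denote means over $[t_{k-1},t_k]$. Integration over that interval gives
$$\hat d_k=\bar d+\bar Q-\frac{\tilde x(t_k)-\tilde x(t_{k-1})}{\tau}. \tag{21}$$
For $t_k+s\in[t_{k-1},t]$, it follows that
$$\tilde x(t_k+s)=\tilde x(t_k)+\frac s\tau\big(\tilde x(t_k)-\tilde x(t_{k-1})\big)+\int_{t_k}^{t_k+s}(d-\bar d+Q-\bar Q)\,dt'.$$
Since $d$ is $\eta$-Lipschitz along the trajectory,
$$\|d(t_k+s)-\bar d\|\le\eta\big(\tau/2+\max\{s,0\}\big).$$
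As $|s|\le\tau$, we obtain $M\le3N+\eta\tau^2+2l_f\tau M$. By (2) and Assumption 2, $M\le\frac{11}{6}\eta\tau^2\le2\eta\tau^2$. Finally, (21) gives
$$\|\hat d_k-d(t)\|\le\tfrac32\eta\tau+l_fM+2N/\tau\le2\eta\tau.\qquad∎$$

*Proof of Lemma 4:* Suppose everything is defined up to time $t_k$, and let $s\in[0,\tau]$ be the time elapsed since then. Let $\nu_\pm(s)$ be the rotation of $\nu(t_k)$ through the angle $\pm\psi s/\tau$. Both choices give $\|\dot d\|=\rho\psi/\tau=\eta/5$.

Let $p_\pm$ be the corresponding trajectories under a common $\bar u$. Then
$$\|p_+(s)-p_-(s)\|\le e^{1/8}\eta s^2/5\le\eta s^2/4.$$
At $s=0,T,\dots,\tau-T$, report the midpoint $(p_++p_-)/2$ as the measurement. By (2), its error for either trajectory is at most $\eta(\tau-T)^2/8\le N$. This defines the samples and $\bar u$ recursively on the interval, independently of the sign.

By variation of constants,
$$p_\pm(\tau)=e^{\mu\tau}p(t_k)+\int_0^\tau e^{\mu(\tau-s)}\big(\bar u-\rho\nu_\pm(s)\big)\,ds.$$
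We have $\nu_+(\tau)+\nu_-(\tau)=2(\cos\psi)\nu(t_k)$ and $\nu_\pm(\tau)\cdot\nu_\pm(s)=\cos(\psi(1-s/\tau))$. The average of $-\nu_\pm(\tau)\cdot p_\pm(\tau)$ over the two signs therefore equals
$$e^{\mu\tau}(\cos\psi)q_k+\int_0^\tau e^{\mu(\tau-s)}\Big[\rho\cos\big(\psi(1-s/\tau)\big)-(\cos\psi)\,\nu(t_k)\cdot\bar u\Big]ds.$$
Use $\nu(t_k)\cdot\bar u\le\rho+\sigma'$ and $\cos(\psi(1-s/\tau))\ge\cos\psi$. The integral is then at least
$$\omega_-\rho\tau\Big(\frac{\sin\psi}{\psi}-\cos\psi\Big)-\omega_+\sigma'\tau.$$
For $0<\psi\le1$, the factor in parentheses is at least $\psi^2/3-\psi^4/30\ge0.3\psi^2$. One of the two signs gives at least the average, and choosing that sign proves (20).

If $\mu=0$ and $\psi=1$, then
$$\|p_+(\tau)-p_-(\tau)\|=2\rho\tau(1-\cos1)>2\eta\tau^2/11.$$
In this case, choose the sign that gives the larger $\|p_\pm(\tau)\|$. ∎
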